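# Incremental learning of nested iterated dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract** Béchet and Foret proved that the $K$-star revealing Categorial Dependency Grammars (CDG), in which an iteration repeats one dependency name, are incrementally learnable from dependency structures. We extend this theorem to iterations of arbitrary regular expressions, with unrestricted discontinuous dependencies and no bound on the nesting depth or on the number of types. We also weaken its hypothesis. Suppose that a sequence of dependencies which occurs $K$ times in a row may occur any number $n\ge J$ of times. The grammars obeying this principle are learnable if and only if $J\le 1$, as soon as three names can be iterated together. For $J=0$, we give a polynomial-time algorithm, for which one example per type suffices on projective grammars. For $J=1$, doubly exponentially many examples may be necessary.

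**Keywords** Grammatical inference · Categorial dependency grammar · Incremental learning · Nested iteration · Free bands · Well-quasi-orders

## 1 Introduction

This paper concerns the inference of dependency grammars from positive examples, when the subordinates of a word repeat according to a regular pattern.

### 1.1 Categorial dependency grammars

A CDG (Dikovsky 2004) assigns types to words. A type lists the local subordinates of the word and carries valencies, which are paired across the sentence to form discontinuous dependencies. The iterated type $d^*$ stands for any number of subordinates through the dependency $d$. An enumeration may repeat a larger unit, such as a separator, some adverbs and a conjunct. This calls for nested types like $(a\,b^*c)^*$.

### 1.2 Grammatical inference

We use identification in the limit (Gold 1967). The whole class of CDG is not learnable from dependency structures (DS). The main positive result, Theorem 5 of Béchet and Foret (2021), builds on Béchet et al. (2010). It concerns the *$K$-star revealing* CDG, which do not distinguish $K$ consecutive occurrences of a name $d$ from $d^*$. These grammars are incrementally learnable, by an algorithm called $\mathbf{TGE}^{(K)}$.

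Analogous theorems are known for dispersed and choice iteration (Béchet et al. 2011) and for iterated sequences of names (Béchet and Foret 2016). Each has its own condition on repetitions, and the operators are not nested. In the inference of regular expressions, Bex et al. (2010) bound the number of occurrences of each letter. Kinber (2010) learns union-free unambiguous expressions of loop depth two from one representative example and membership queries.

### 1.3 Main results of the paper

A family $\mathcal B$ specifies which sets of names may be iterated together. A *$\mathcal B$-grammar* may iterate any regular expression over such a set. It is *$(K,J)$-revealing* if it generates nothing new when $K$ consecutive copies of a repeatable sequence may be replaced by any number $n\ge J$ of copies. Precise definitions are in Sect. 2.

**Theorem 1** *Let $K\ge2$, and let $\mathcal C_J$ be the class of $(K,J)$-revealing $\mathcal B$-grammars.*

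1. *$\mathcal C_1$, which contains $\mathcal C_0$, is incrementally learnable from DS.*
2. *$\mathcal C_0$ has an incremental learner running in time polynomial in the size of the data read. A projective target has a characteristic sample with at most one DS per assigned type.*
3. *If $\mathcal B$ contains a set of $n\ge2$ names other than the axiom, then every incremental learner of $\mathcal C_1$ needs at least $2^{2^{n-1}}$ examples on some projective target of size $O(n)$.*
4. *If $\mathcal B$ contains a set of three names other than the axiom, then $\mathcal C_J$ is not learnable for $J\ge2$.*

The theorem of Béchet and Foret follows from the case where $J=0$ and only single names are iterated. Table 1 compares the results.

**Table 1** Learnability from dependency structures

| Iterated unit | $K$ copies license | Result |
|---|---|---|
| One name (Béchet and Foret 2021) | $n\ge0$ copies | Learnable |
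| Regular expression | $n\ge0$ copies | Learnable in polynomial time |
| Regular expression | $n\ge1$ copies | Learnable; doubly exponential lower bound on data |
| Regular expression | $n\ge J$ copies, $J\ge2$ | Not learnable |

For single names, convergence holds because a grammar has finitely many patterns of subordinates, up to the lengths of runs. This fails for $(a+b+c)^*$, which contains infinitely many strings without any repetition. We show that finitely many *other* strings always account for them. We also show that these strings occur in actual structures, despite the constraints imposed by valencies.

### 1.4 Organization of the paper

Section 2 gives the definitions, and Sect. 3 the negative results. Section 4 presents the algorithm and proves the case $J=1$. Section 5 treats polynomial time, and Sect. 6 concludes.

## 2 Background

### 2.1 CDG with regular iterations

**Definition 1 (Repetition family)** A *repetition family* $\mathcal B$ is a family of finite sets of local dependency names, closed under subsets, whose membership problem is decidable in polynomial time. A nonempty string is *repeatable* if its set of letters belongs to $\mathcal B$. The family of all sets with at most one name is written $\mathcal B_1$.

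Valencies behave as $\nu$ independent kinds of brackets, one for each valency name and orientation. In a usable type, no opening bracket precedes a closing bracket of the same kind, since a word cannot be linked to itself (Béchet and Foret 2021, Lemma 29). A *potential* is therefore a pair $p,q\in\mathbb N^\nu$, counting closing and opening brackets. It acts on $\nu$ counters by subtracting $p$ and then adding $q$. A sequence of potentials is well-bracketed exactly when it leads from $0$ to $0$ within $\mathbb N^\nu$.

**Definition 2 (Types and grammars)** A *head* is a symbol $\langle h,p,q\rangle$, where $h$ is a local name or an anchor. We write $\langle h\rangle$ if $p=q=0$. A *type* is a regular expression
$$e_1\cdots e_i\,\langle h,p,q\rangle\,e_{i+1}\cdots e_n .$$
Each $e_j$ is a local name, an anchor, or an iterated type $E^*$, where $E$ is a regular expression whose set of names belongs to $\mathcal B$.

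A *$\mathcal B$-grammar* $G$ assigns finitely many types to each of finitely many words. The union of the languages of the types of $w$ is written $L_G(w)$. The grammar is *projective* if all its potentials are empty.

Arguments are written in sentence order, so the usual $[b\backslash a\backslash h/d/c]$ becomes $ab\langle h\rangle cd$. Ordinary CDG are those whose iterated types all have the form $d^*$.

**Definition 3 (Structures and vicinities)** A DS consists of a sentence, a projective tree of local and anchor dependencies whose root has the axiom $S$ as incoming label, and the discontinuous dependencies obtained by matching well-bracketed potentials.

The *vicinity* of a word occurrence is the string $u\langle h,p,q\rangle u'$. Here $h$ is its incoming label in the tree, $(p,q)$ is its potential, and $u,u'$ list the labels of its left and right subordinates in the tree. The set $\Delta(G)$ consists of the DS in which every occurrence of every word $w$ has its vicinity in $L_G(w)$.

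For ordinary CDG, this agrees with the type calculus, by the independence of local and valency projections (Dekhtyar and Dikovsky 2008). The definition also makes sense when the $L_G(w)$ are arbitrary languages.

For a type $t$ of $w$, let $R(w,t)$ be the set of strings of $t$ that occur as vicinities of $w$ in $\Delta(G)$. Because of potentials, this set need not be regular.

### 2.2 Learnability

A *training sequence* for $G$ is an enumeration of $\Delta(G)$. An algorithm *learns* a class if, on every training sequence for a member $G$, its hypotheses stabilize on a grammar generating $\Delta(G)$.

Following Béchet and Foret (2021, Definition 22), the algorithm is *incremental* if it has three further properties:

- *monotonic*: its hypotheses increase, here for the inclusion of lexicons;
- *faithful*: each hypothesis generates a subset of $\Delta(G)$;
- *expansive*: each hypothesis generates all the examples read.

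As with $\mathbf{TGE}^{(K)}$, intermediate hypotheses need not be revealing. Our hypotheses describe each $L_G(w)$ by finite automata. They can be expanded into finitely many types, but time bounds refer to the automata.

### 2.3 Revealing grammars

From now on, $\mathcal B$ and $K\ge2$ are fixed.

**Definition 4 (Revealing grammar)** A language $L$ is *$(K,J)$-closed* if, for every repeatable $v$,
$$uv^Ku'\in L\quad\text{implies}\quad uv^nu'\in L\ \text{ for all } n\ge J.$$
Let $\mathrm{cl}_J(L)$ be the least such language containing $L$. A grammar $G$ is *$(K,J)$-revealing* if replacing every $L_G(w)$ by $\mathrm{cl}_J(L_G(w))$ leaves $\Delta(G)$ unchanged.

**Lemma 1** *Every $K$-star revealing CDG is a $(K,0)$-revealing $\mathcal B_1$-grammar.*

*Proof* Recall that $G$ is $K$-star revealing if $\Delta(\mathcal C^K(G))=\Delta(G)$, where $\mathcal C^K(G)$ is the closure of the lexicon under the following rule. A segment of arguments consisting of $d$'s and starred names, and containing $K$ occurrences of $d$ or one of $d^*$, may be erased or replaced by $d^*$.

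Suppose that a type of $\mathcal C^K(G)$ matches $ud^ju'$ with $j\ge K$. The arguments from the first to the last one matching these $j$ letters form such a segment. Replacing it by $d^*$ gives a type that matches every $ud^nu'$. Thus each $L_{\mathcal C^K(G)}(w)$ is closed, and it contains $L_G(w)$. □

**Example 1** Let $E_0=\varepsilon$ and $E_{i+1}=(a_{i+1}E_ib_{i+1})^*$, with distinct names. The language $E_i$ has an automaton in which each name labels a single edge. If this automaton reads $vv$, both copies of $v$ follow the same loop. So $E_i$ is $(K,0)$-closed at every nesting depth.

**Example 2** Suppose that no name occurs twice on the same side of any type. Each side then defines a local language, where membership depends only on the first letter, the last letter and the factors of length two. Such a grammar is $(K,1)$-revealing. This covers $\langle S\rangle(ab^*)^*$.

The language $aa^*\langle S\rangle$ is also $(K,1)$-closed, but it is not $(K,0)$-closed. Hence $J=1$ gives new DS-languages even for $\mathcal B_1$.

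## 3 Limits of learnability from positive examples

Let $B\in\mathcal B$ with $S\notin B$, and let $L\subseteq B^*$ be regular. The projective grammar $G(L)$ has one word with language $\langle S\rangle L$ and, for each $a\in B$, one word of type $\langle a\rangle$. Its structures correspond bijectively to the strings of $L$. It is revealing whenever $L$ is closed.

**Theorem 2** *If $|B|=3$ and $J\ge2$, then $\mathcal C_J$ is not learnable.*

*Proof* In a learnable class, each language $L$ has a finite subset $F$ such that no language $L'$ of the class satisfies $F\subseteq L'\subsetneq L$ (Angluin 1980). Let $F\subseteq B^*$ be finite. By Thue's theorem (Lothaire 1983, Chap. 2), there is a square-free string $s\notin F$. The regular language $B^*\setminus\{s\}$ is $(K,J)$-closed, since every $uv^nu'$ with $n\ge2$ contains a square. So the condition fails for $G(B^*)$. □

**Theorem 3** *If $|B|=n\ge2$, an incremental learner of $\mathcal C_1$ must read at least $2^{2^{n-1}}$ examples before it outputs a grammar equivalent to $G(B^*)$.*

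*Proof* The congruence on $B^*$ generated by all pairs $(v,vv)$ has finite index. The number $c_n$ of its classes using all $n$ letters satisfies $c_1=1$ and $c_n=n^2c_{n-1}^2$ (Green and Rees 1952; Lothaire 1983, Chap. 2). Hence $c_n\ge2^{2^{n-1}}$ for $n\ge 2$.

The complement of each class $C$ is regular and $(K,1)$-closed. If the examples read so far miss $C$, they begin a training sequence for $G(B^*\setminus C)$. Faithfulness then forbids a hypothesis equivalent to $G(B^*)$. □

The family $\mathcal B$ must be known to the learner. Indeed, the languages $\{(ab)^i: i\le n\}$ are closed for $\mathcal B_1$, and their limit $(ab)^*$ is closed when $\{a,b\}\in\mathcal B$.

## 4 Incremental learning

### 4.1 Inference algorithm

Let $J\le1$. For a $(K,J)$-closed language $L$, write $x\preceq y$ if $uxu'\in L$ implies $uyu'\in L$ for all $u,u'$. This preorder is compatible with concatenation. For repeatable $v$ and $n\ge K$ we have $v^n\preceq v^{n-1}$. Therefore
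$$v^n\preceq v^{n'}\qquad(n\ge K,\ n'\ge J).\tag{1}$$

**Definition 5 (Generalization and basis)** A *generalization* is a computable map $g$ from strings to regular languages such that $x\in g(x)\subseteq\mathrm{cl}_J(\{x\})$. A *basis* of a set $R$ is a subset $F\subseteq R$ such that $R\subseteq\bigcup_{x\in F}g(x)$.

**Definition 6 (Algorithm $\mathcal A_g$)** For a finite sample $\mathcal S$, the grammar $G_{\mathcal S}$ assigns $g(x)$ to $w$ for each vicinity $x$ of $w$ in $\mathcal S$. The algorithm starts from the empty lexicon and processes each new example as follows.

1. If the current hypothesis generates the example, keep the hypothesis.
2. Otherwise, output $G_{\mathcal S}$, where $\mathcal S$ is the set of examples read so far.

**Lemma 2** *Let $G$ be $(K,J)$-revealing. If every $R(w,t)$ has a finite basis, then $\mathcal A_g$ learns $G$ incrementally. Once the elements of these bases have been seen, it changes its hypothesis at most once.*

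*Proof* The algorithm is monotonic and expansive by construction. Each language that it assigns to $w$ lies in $\mathrm{cl}_J(L_G(w))$, so it is faithful.

Suppose that all basis elements have been seen. From then on, $\Delta(G_{\mathcal S})=\Delta(G)$, so a further change gives a correct and final hypothesis. If no change occurs, the current hypothesis generates the whole training sequence and is already correct. □

*Remark* Unlike $\mathbf{TGE}^{(K)}$, this algorithm stores examples. If time is not a concern, storage can be avoided. In step 2, add the new vicinities, of maximal length $n$ say, and then add $g(x)$ for every string $x$ of length at most $n$ in the current languages. Infinitely many errors would involve unbounded $n$, so the bases would eventually be generalized, after which no error is possible.

### 4.2 Finite bases of regular languages

**Definition 7 (The generalization $\Gamma$)** By recursion on length, $\Gamma(x)$ is the union of $\{x\}$ and of the following languages, where $v$ is repeatable and $n\ge K$:

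- $\Gamma(y)\Gamma(z)$, whenever $x=yz$ with $y,z\ne\varepsilon$;
- $\Gamma(v)^+$, whenever $x=v^n$;
- $\Gamma(uvu')$, whenever $x=uv^nu'$.

Each $\Gamma(x)$ is regular and computable. By (1) and induction, $y\in\Gamma(x)$ implies $x\preceq y$ for every $(K,1)$-closed language. So $\Gamma$ is a generalization for $J=1$.

Let $B\in\mathcal B$, and let $\varphi$ be a morphism from $B^*$ to a finite monoid. Write $uvu'\Rightarrow uv^nu'$ when $v\ne\varepsilon$, $\varphi(v)$ is idempotent and $n\ge K$. We call this an *expansion*. Expansions preserve $\varphi$, and $x\Rightarrow y$ implies $\Gamma(x)\subseteq\Gamma(y)$.

Rewriting by powers has been studied by Leupold (2007). We need confluence relative to $\varphi$, which follows by the standard method of parallel reductions.

**Lemma 3** *The relation $\Rightarrow$ is confluent.*

*Proof* Write $x\Rrightarrow y$ if $y$ results from expanding pairwise disjoint factors of $x$, possibly none. Suppose that $x\Rrightarrow y$, and that $x\Rightarrow z$ by $v\mapsto v^n$. We find $z'$ with $z\Rrightarrow z'$ and $y\Rightarrow^*z'$.

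If $v$ lies inside a factor $u$ expanded in $y$, expand $v$ in every copy of $u$ in $y$. The same string results from $z$ by performing the parallel step with the modified $u$, whose image under $\varphi$ is unchanged.

Otherwise, each expanded factor lies inside $v$, lies outside $v$, or straddles one end of $v$. The new copies of a straddling factor can be inserted on the side away from $v$. Thus $y=y_1v'y_2$, where $v'$ is $v$ with its inner factors expanded. Put $z'=y_1v'^ny_2$, so that $y\Rightarrow z'$. In $z$, expand the outer factors, the straddling factors, and the inner factors of every copy of $v$. These are disjoint, and the result is $z'$.

By induction, the same diagram closes when $x\Rightarrow^*z$. Confluence follows because ${\Rightarrow}\subseteq{\Rrightarrow}\subseteq{\Rightarrow^*}$. □

We use three classical theorems.

- Every band (a semigroup of idempotents) is locally finite (Green and Rees 1952).
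- A semigroup is locally finite if it maps to a finite semigroup so that the preimage of each idempotent is locally finite (Brown 1971).
- For each morphism from $B^+$ to a finite semigroup, all strings have factorization trees of bounded height (Simon 1990). In these trees, the leaves are letters, and each inner node has either two children or children that all have the same idempotent image.

**Lemma 4** *For $B\in\mathcal B$, every regular language $Q\subseteq B^*$ has a finite basis for $\Gamma$.*

*Proof* Let $\varphi$ recognize $Q$, and let $\approx$ be the congruence generated by $\Rightarrow$. If $\varphi(v)$ is idempotent, then $v^2\approx v\,v^K\approx v$. So $B^+/{\approx}$ maps to a finite semigroup, and the preimages of idempotents are bands. It is therefore finite. Apply Simon's theorem to this quotient.

We construct finite sets $F_h$ such that every $x$ with a tree of height at most $h$ satisfies $x\in\Gamma(f)$ for some $f\in F_h$ with $f\approx x$. For letters, take $f=x$. For a binary node, concatenate the two strings given by induction.

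Now let $x=x_1\cdots x_n$, where all the $x_i$ lie in one idempotent class $e$. By Lemma 3, the finitely many members of $F_{h-1}\cap e$ can be expanded to a common string $z_e$. Every $x_i$ belongs to $\Gamma(z_e)$. Hence $x\in\Gamma(z_e)^+\subseteq\Gamma(z_e^K)$, and $z_e^K\approx x$. So it suffices to add the finitely many strings $z_e^K$ to $F_h$.

For large $h$, the set $(F_h\cup\{\varepsilon\})\cap Q$ is a basis of $Q$. □

### 4.3 Potentials and counter systems

A basis given by Lemma 4 for a type $t$ may contain strings that occur in no DS. To deal with this, we describe $R(w,t)$ by a counter system.

**Definition 8 (Additive set)** A set $X$ of vectors of natural numbers is *additive* if it has a well-quasi-order $\sqsubseteq$ with the following property. Whenever $\xi\sqsubseteq\xi_i$ for $i=1,\dots,k$, with repetitions allowed,
$$\xi\le\xi_i\ \text{ for all } i,\qquad \xi+\sum_i(\xi_i-\xi)\in X.$$

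Consider a context-free language over a finite subset of $\mathbb Z^\nu$. Its *reachability relation* is the set of pairs $(c,c')$ such that one of its strings leads from $c$ to $c'$ within $\mathbb N^\nu$.

Leroux et al. (2019, Lemma 3.3 and Theorem 3.7) define a well-quasi-order on the derivation trees witnessing such pairs. The pair of a tree is monotone for this order. Moreover, if a tree with pair $\xi$ lies below trees with pairs $\xi_1$ and $\xi_2$, then it lies below a tree with pair $\xi_1+\xi_2-\xi$. Choosing one tree per pair shows that *every such reachability relation is additive*.

Fix $w$ and $t$, and let $\mathcal M$ be the position automaton of $t$. It has no $\varepsilon$-transitions, and the labels inside each strongly connected component form a set of $\mathcal B$.

**Lemma 5** *There are additive sets $Z$ and $X_a$, for each letter $a$ of $t$, in $\mathbb N^\nu\times\mathbb N^\nu$ with the following properties. Each $X_a$ is closed under adding $(z,z)$ for $z\in\mathbb N^\nu$. A string $a_1\cdots a_n$ of $t$ belongs to $R(w,t)$ if and only if there are $c_0,\dots,c_n$ with $(c_{i-1},c_i)\in X_{a_i}$ for all $i$ and $(c_0,c_n)\in Z$.*

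*Proof* Consider the projective trees whose nodes carry a word and a head, and whose vicinities are allowed by $G$. For a name or anchor $a$, the sequences of counter actions of the trees with incoming label $a$ form a context-free language. Let $X_a$ be its reachability relation. For the head $\langle h,p,q\rangle$ of $t$, take the reachability relation of the single sequence $(-p)(+q)$.

A *context* is such a tree with incoming label $S$ and with one hole, labelled $h$. Put $(c,c')$ in $Z$ if the actions of some context lead from $0$ to $0$ when the hole is replaced by $(-c)(+c')$.

To see that $Z$ is additive, use three blocks of $\nu$ counters. In place of the hole, first move any number of units from the first block to the second. Then add any number of units simultaneously to the first and third blocks. The resulting language is context-free, and $Z$ consists of the $(c,c')$ such that $(0,c,c')$ is reachable from $(0,0,0)$. Restricting some coordinates to zero preserves additivity.

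An occurrence in a DS gives vectors $c_i$ as required. Conversely, given the $c_i$, the left part of the context reaches $c_0+z$ for some $z\ge0$. Insert $w$ and the subtrees witnessing the $X_{a_i}$, and shift their counter values by $z$. The resulting tree is well-bracketed. □

A *step* is a transition of $\mathcal M$, with label $a$ say, together with a pair $(c,c')\in X_a$. Its *effect* is $c'-c$. A *path* is a sequence of steps whose consecutive states and counter values agree. A *run* is a path from an initial to a final state whose pair of extreme counter values lies in $Z$. Thus $R(w,t)$ is the set of labels of runs.

### 4.4 Pumping inside a run

This subsection adapts methods from the theory of vector addition systems. Lemma 6 is a form of the ideal decomposition of runs (Leroux and Schmitz 2015). Lemma 7 uses the acceleration of Karp and Miller (1969), and the final assembly follows Kosaraju (1982) and Lambert (1992). The additional requirement here is that everything we pump must arise by repeating factors of a prescribed string.

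Fix a nonprincipal ultrafilter on $\mathbb N$. "Almost all $n$" means all $n$ in some member of it. A sequence in a finite set is constant for almost all $n$. A sequence of natural numbers is either constant for almost all $n$ or *tends to infinity*, meaning that it exceeds each bound for almost all $n$. For a sequence $(\xi_n)$ in a well-quasi-order,
$$\text{for almost all } m,\ \text{we have } \xi_m\sqsubseteq\xi_n \text{ for almost all } n.\tag{2}$$
Otherwise we could choose $m_1<m_2<\cdots$ among the exceptional indices with $\xi_{m_i}\not\sqsubseteq\xi_{m_j}$ for all $i<j$.

A *family* is a sequence $(\pi_n)$ of paths, defined for almost all $n$. A coordinate is *bounded* in it if one number bounds that coordinate on almost all $\pi_n$. Let $I$ be the set of bounded coordinates.

The *projection* of a step keeps its transition and its values on $I$. Write $s\sqsubseteq_I s'$ if two steps have the same projection and their pairs are related by $\sqsubseteq$. This is a well-quasi-order on the steps whose values on $I$ are below a given bound. A sequence $s_1\cdots s_k$ *embeds* in a path if the path has a subsequence $s'_1\cdots s'_k$ with $s_j\sqsubseteq_I s'_j$ for all $j$.

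**Definition 9 (Rich family)** A family of nonempty paths is *rich* if there is a set $T$ of steps, bounded on $I$, such that almost all $\pi_n$ use only steps of $T$, and each finite sequence over $T$ embeds in almost all $\pi_n$.

**Lemma 6** *Every family of nonempty paths is, for almost all $n$, the concatenation of a fixed number of families, each of which is rich or consists of single steps.*

*Proof* Fix a bound on $I$. Among the steps obeying it, take a downward-closed set $T$ containing the steps of almost all $\pi_n$. We argue by induction on $\nu-|I|$, and then on $T$. This is legitimate because a well-quasi-order has no infinite strictly decreasing chain of downward-closed sets.

If $T$ does not witness richness, some sequence $s_1\cdots s_k$ over $T$ fails to embed in almost all $\pi_n$. Embedding it greedily cuts $\pi_n$ into at most $k$ pieces separated by single steps, and the $j$th piece has no step above $s_j$. The number of pieces, and which of them are empty, are constant for almost all $n$. Each nonempty piece has either more bounded coordinates, or the same ones and a smaller set $T$. □

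For a rich family, the projections of the steps of $T$ are the edges of a finite labelled graph $\Omega$. Any two edges occur, in either prescribed order, in the projection of some $\pi_n$. So $\Omega$ is strongly connected, and its labels form a set of $\mathcal B$. Almost all $\pi_n$ project to walks between two fixed vertices $o$ and $o'$.

A *descendant* of a walk is obtained by finitely many replacements $v\mapsto v^k$, where $v$ is a closed subwalk and $k\ge K$. If $z'$ is a descendant of $z$, then $\Gamma(z)\subseteq\Gamma(z')$, where $\Gamma$ is applied to the labels.

A sequence of steps that projects to a walk *fires from* $c$ if its steps can be shifted, by nonnegative vectors, into a path starting at $c$. This condition is a lower bound on each coordinate of $c$. It holds whenever $c$ has the values of the origin of the walk on $I$ and is large enough elsewhere.

**Lemma 7** *Keep $T$, $I$ and $\Omega$, and partition the coordinates outside $I$ into $U$ and $Y$. Let $(\tau_n)$ be a family of paths over $T$, almost all of which start in the same state and with the same values outside $U$. Suppose that no coordinate of $Y$ is bounded in it. Then there is a regular set $P$ of walks, starting at the projection of this initial point, such that:*

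*(a) almost all $\tau_n$ have a prefix that projects into $P$;*

*(b) for each $p\in P$ and each $M$, some descendant of $p$ is the projection of a sequence over $T$ which fires from a vector having the given values outside $U$, and ends with all values outside $I$ at least $M$.*

*Proof* We use induction on $|Y|$. If $Y$ is empty, take only the empty walk.

Otherwise, call *shadow* of a point of a path its state together with its values outside $U$. The steps of $T$ with values at most $b$ on $Y$ define a finite graph $\Omega_b$ on shadows. Any walk in $\Omega_b$ lifts to a sequence over $T$, which fires from its initial shadow if the values on $U$ are large enough.

For each $b$ at least as large as the initial values on $Y$, cut $\tau_n$ at the first point where a value on $Y$ exceeds $b$.

*Case 1: for some $b$, the shadow at the cut is not constant for almost all $n$.* The set $V\subseteq Y$ of coordinates whose value at the cut tends to infinity is then nonempty. The other values outside $U$ are constant for almost all $n$. So are the shadow $y$ just before the last step and the projection $\eta$ of that step.

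Let $P_1$ consist of the projections of the walks of $\Omega_b$ from the initial shadow to $y$, followed by $\eta$. We can lift $\eta$ to the last step before the cut in a suitable $\tau_n$, making the final values on $V$ as large as desired.

*Case 2: for every $b$, the shadow at the cut has a constant value $y_b$ for almost all $n$.* There are infinitely many distinct $y_b$. By Dickson's lemma, there are $b<b'$ such that $y_b$ and $y_{b'}$ project to the same vertex, $y_b\le y_{b'}$ and $y_b\ne y_{b'}$. Let $V$ be the set of coordinates that increase, and use the cut for $b'$.

Choose $b''\ge b'$ bounding $y_{b'}$. Let $P_1$ consist of the projections of the walks of $\Omega_{b''}$ that go from the initial shadow to $y_b$ and then to $y_{b'}$. The second part of such a walk is closed in $\Omega$. Repeating it makes the values on $V$ as large as desired, and does not change the final values outside $U\cup V$.

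In both cases, starting with large values on $U$ makes the final values on $U$ large too. The coordinates of $Y\setminus V$ are bounded before the cut, so they are unbounded after it. Apply the induction hypothesis to the remainders, with $U\cup V$ in place of $U$, to obtain $P_2$. Put $P=P_1P_2$. For (b), first choose the sequence for the part in $P_2$. Then choose a sequence for the part in $P_1$ that reaches the values it needs. □

The mirror image of Lemma 7 holds for suffixes, since our hypotheses on steps are invariant under reversal.

A vector of edge multiplicities is *balanced* if each vertex has equal in-degree and out-degree.

**Lemma 8** *Let $y$ be a closed walk using every edge of $\Omega$, and let $\gamma$ be a walk. Every balanced vector with sufficiently large entries counts the edges of some descendant of $y$ that has $\gamma$ as a factor.*

*Proof* We first show, by induction on length, that every walk is a factor of a descendant of $y$. This holds for single edges. Suppose that a descendant $z$ contains the walk $f$, and let $\eta$ be an edge that can follow $f$. Then $z^K$ contains a closed subwalk beginning with $\eta$ and ending with $f$. Its $K$th power contains $f\eta$.

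Choose a descendant containing $\gamma$ and all simple cycles as disjoint factors, and raise each of these cycles to the power $K$. A balanced vector with large entries exceeds the resulting edge counts by a nonnegative balanced vector. Such a vector is a sum of simple cycles, so it suffices to increase the corresponding exponents. □

**Lemma 9 (Pumping)** *For every sequence $(x_n)$ in $R(w,t)$ there are $Q_1,\dots,Q_\ell$ with the properties below. Each $Q_i$ is either a letter or a regular set of walks from $o_i$ to $o_i'$ in a finite strongly connected graph $\Omega_i$ whose labels form a set of $\mathcal B$.*

*(a) Almost all $x_n$ are labels of elements of $Q_1\cdots Q_\ell$.*

*(b) For each $Q_i$ that is a set of walks, choose $z_i\in Q_i$ and a walk $\gamma_i$ of $\Omega_i$. Then $R(w,t)$ contains a string obtained from $Q_1\cdots Q_\ell$ by keeping the letters, and replacing each other $Q_i$ by the label of a descendant of $z_i$ of the form*
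$$\alpha^N\theta^N\pi\,\beta^N,\qquad N\ge K.$$
*Here $\alpha$ and $\theta$ are closed at $o_i$, $\beta$ is closed at $o_i'$, and $\theta$ is nonempty and has $\gamma_i$ as a factor.*

*Proof* Choose a run for each $x_n$ and apply Lemma 6. A family of single steps has the same transition for almost all $n$, and it contributes the corresponding letter.

Consider a rich family $(\pi_n)$, with $\pi_n$ leading from $c_n$ to $c'_n$. Let $U$ and $U'$ be the sets of coordinates on which $c_n$ and $c'_n$ respectively tend to infinity. Outside these sets, $c_n$ and $c_n'$ have *limit values*, which they take for almost all $n$.

*Definition of $Q$.* Let $\sigma_0$ list one step of $T$ for each edge. Let $u_k$ be a sequence over $T$ in which every coordinate outside $I$ reaches a value at least $k$. The largest $k\le n$ for which $u_k\sigma_0^6u_k$ embeds in $\pi_n$ tends to infinity. So we can cut $\pi_n$ into three parts as follows. In the first and the last, no coordinate outside $I$ is bounded. The middle part consists of six pieces, each using every edge.

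Apply Lemma 7 to the first part and its mirror image to the last, obtaining $P$ and $P'$. Let $Q$ be the set of walks
$$(p\,r)\;y_1\;(y_2\,y_3)\;(r'p'),\qquad p\in P,\ p'\in P',$$
where $pr$, $y_1$ and $y_2$ are closed at $o$, both $y_1$ and $y_2$ use every edge, and $r'p'$ is closed at $o'$. This set is regular. Cutting the first, third and fifth middle pieces at $o$, and the sixth at $o'$, shows that almost all $\pi_n$ project into $Q$. This proves (a).

*The outer loops.* Fix a walk of $Q$, factored as above, and a walk $\gamma$. Apply Lemma 7(b) to $p$ with $M$ large, and append steps of $T$ for $r$. This gives a sequence $\alpha$ over $T$ that projects to a descendant of $pr$. It fires from a vector having the limit values of $c_n$ outside $U$. Its effect $\bar\alpha$ is zero on $I$ and positive outside $I\cup U$.

Symmetrically, we obtain $\beta$ for $r'p'$. It can be fired so as to end with the limit values of $c_n'$ outside $U'$. Its effect $\bar\beta$ is zero on $I$ and negative outside $I\cup U'$.

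*Choice of two runs.* There are finitely many families, so we can choose one index $m$ with the following properties. In every rich family, $\pi_m$ is a path over $T$ from $o$ to $o'$, and $c_m,c'_m$ take their limit values outside $U,U'$ respectively. In addition, by (2), the single steps and the $Z$-pair of the $m$th run lie below those of almost all runs.

Next choose one index $n$ with the same properties, whose single steps and $Z$-pair lie above those of $m$, and such that in every rich family:

- $e=c_n-c_m$ is positive on $U$ and zero elsewhere;
- $f=c'_n-c'_m$ is positive on $U'$ and zero elsewhere;
- $\pi_m\pi_m\sigma\sigma$ embeds in $\pi_n$, where $\sigma=\alpha\beta\sigma_0$.

Each condition holds for almost all $n$.

*A balanced multiset.* Each occurrence $s$ of a step in $\pi_m$ or in $\sigma$ has two images $s',s''$ in $\pi_n$. By additivity, $s'+s''-s$ is a step with the same projection. Modify the multiset of steps of $\pi_n$ as follows.

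- For $s$ in $\pi_m$, replace $s',s''$ by the single step $s'+s''-s$.
- For $s$ in $\sigma$, replace $s',s''$ by the two steps $s$ and $s'+s''-s$.

The resulting multiset $F$ contains $\sigma$. Its edge counts are those of $\pi_n$ minus those of $\pi_m$, so they are balanced. Its total effect is $f-e$.

*The inner walks.* Choose one large $k$ for all rich families. The vectors
$$e^+=ke+\bar\alpha,\qquad f^+=kf-\bar\beta$$
are then positive outside $I$.

The multiset $kF-\alpha-\beta$ is balanced and uses every edge at least $k$ times. By Lemma 8, it can be ordered into a sequence $\theta$ that projects to a descendant of $y_1$ containing $\gamma$. Its effect is $f^+-e^+$.

The edge counts of $\pi_m+kF$, minus those of $y_3$, are also balanced and large. So $\pi_m+kF$ can be ordered into a sequence $\pi$ that projects to a descendant of $y_2$ followed by $y_3$.

*Firing.* For $N\ge K$, the sequence $\alpha^N\theta^N\pi\beta^N$ projects to a descendant of the chosen walk. Started at $c_m+k(N+1)e$, its effect leads to $c'_m+k(N+1)f$. For $0\le j\le N$, the intermediate values are:

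| Position | Counter values |
|---|---|
| after $\alpha^j$ | $c_m+ke+(N-j)ke+je^+$ |
| after $\alpha^N\theta^j$ | $c_m+ke+(N-j)e^++jf^+$ |
| before the last $j$ copies of $\beta$ | $c'_m+kf+(N-j)kf+jf^+$ |

The first vector is at least $N$ on $U$, and at least $c_m$ elsewhere. The second is at least $N$ outside $I$. The third is at least $N$ on $U'$, and at least $c'_m$ elsewhere. On $I$, all three have the values prescribed by $\Omega$. The sequences $\alpha,\theta,\pi,\beta$ do not depend on $N$. Hence the whole sequence fires for large $N$, and we take one such $N$ for all rich families.

At every boundary between families, the counter vector is now its value in run $m$ plus $k(N+1)$ times the difference between runs $n$ and $m$. By additivity, these vectors also satisfy the single steps and the condition $Z$. We have constructed a run, which proves (b). □

### 4.5 Learnability properties

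**Lemma 10** *Suppose that for each sequence $(x_n)$ in a set $R$ of strings over a finite alphabet, some $y\in R$ satisfies $x_n\in g(y)$ for almost all $n$. Then $R$ has a finite basis for $g$.*

*Proof* Otherwise, choose $x_n\in R$ outside $g(y)$ for all $y\in R$ of length at most $n$. Each $g(y)$ then contains $x_n$ for only finitely many $n$. □

**Theorem 4** *The algorithm $\mathcal A_\Gamma$ incrementally learns the $(K,1)$-revealing $\mathcal B$-grammars from DS.*

*Proof* Let $(x_n)$ be a sequence in $R(w,t)$, and apply Lemma 9. Factor almost all $x_n$ along $Q_1\cdots Q_\ell$. For each $Q_i$ that is a set of walks, its set of labels has a finite basis, by Lemma 4. Hence there is one $z_i\in Q_i$ such that $\Gamma(z_i)$ contains the $i$th factor of almost all $x_n$.

Lemma 9(b) gives a string $y\in R(w,t)$ built from descendants of the $z_i$. The first and third clauses of Definition 7 show that $x_n\in\Gamma(y)$ for almost all $n$. Lemmas 10 and 2 conclude the proof. □

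## 5 Polynomial-time learning

When $J=0$, repeated factors can also be erased. This forces iterations to be reversible in the sense of Angluin (1982), so they can be computed by the folding procedure of Stallings (1983). The link between erasing powers and reversibility is classical; see Pin (1992), and Almeida and Klíma (2019) for the dual operation of inserting powers.

### 5.1 Generalization by folding

**Definition 10 (The generalization $\Phi$)** Let $v$ be repeatable, with set of letters $B$. In the free group on $B$, let $H(v)$ be the subgroup generated by $v$ and by all $uzu^{-1}$ such that $uz^K$ is a prefix of $v$. Put $\Lambda(v)=H(v)\cap B^*$. If $y$ is a prefix of a string of $\Lambda(v)$, put
$$\Lambda(v,y)=\{z:\ zy'\in\Lambda(v)\text{ and }yy'\in\Lambda(v)\text{ for some }y'\}.$$
A *block* is a string $v^ny$ with $n\ge K$ and $v,y$ as above.

For each factorization of $x$ into letters and blocks, replace every block $v^ny$ by $\Lambda(v,y)$. The union of the resulting products is $\Phi(x)$.

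Note that $\Lambda(v,\varepsilon)=\Lambda(v)$, and that this set contains $\varepsilon$.

**Example 3** For $\mathcal B_1$, the map $\Phi$ replaces each maximal run $d^n$ with $n\ge K$ by $d^*$, as $\mathbf{TGE}^{(K)}$ does. For $K=2$ and $\{a,b,c\}\in\mathcal B$, the group $H(abbc)$ is generated by $aba^{-1}$ and $ac$. Hence $\Phi(abbc\,abbc)$ contains $(ab^*c)^*$.

**Lemma 11** *The map $\Phi$ is a generalization for $J=0$. An automaton for $\Phi(x)$ can be computed in polynomial time.*

*Proof* The factorization into letters gives $x\in\Phi(x)$. Fix a $(K,0)$-closed language and its preorder $\preceq$. For repeatable $v$ with set of letters $B$, let
$$C=\{z\in B^*: v^K\preceq z\}.$$
This set is upward closed for $\preceq$ in $B^*$. It is a monoid containing $v$, since $v^K\preceq\varepsilon$, $v^K\preceq v$ and $v^K\preceq v^Kv^K$.

If $yz$, $y'z$ and $yz'$ belong to $C$, then so does
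$$(y'z)(yz)^{K-1}(yz')=y'(zy)^Kz'.$$
Erasing the power gives $y'z'\in C$. Thus two left quotients of $C$ that intersect are equal.

Consequently, in the possibly infinite automaton of the nonempty left quotients of $C$, every letter acts injectively, and $C$ is the only initial and the only final state. Let inverse letters follow edges backwards. The labels of the loops at $C$ are closed under products, inverses and free reduction. Therefore every positive string in the subgroup generated by $C$ belongs to $C$.

If $v=uz^Ku'$, then $uzu'$ and $uu'$ belong to $C$, and $uzu^{-1}=(uzu')(uu')^{-1}$. It follows that $\Lambda(v)\subseteq C$.

Now let $z\in\Lambda(v,y)$, with witness $y'$. The string $zy'(yy')^{K-1}$ belongs to $\Lambda(v)$. So, for $n\ge K$,
$$v^ny\preceq v^Ky\preceq zy'(yy')^{K-1}y=z(y'y)^K\preceq z.$$
This proves that $\Phi(x)\subseteq\mathrm{cl}_0(\{x\})$.

The group $H(v)$ has $O(|v|^2)$ generators, each of length $O(|v|)$. Stallings folding gives, in polynomial time, a deterministic and co-deterministic automaton whose positive loops at the base state are labelled exactly by $\Lambda(v)$. Making the state reached by $y$ the only final state gives $\Lambda(v,y)$.

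Finally, $x$ has polynomially many occurrences of blocks. Attach the automaton of each one, by $\varepsilon$-transitions, between the corresponding positions of the linear automaton of $x$. □

### 5.2 Learnability properties

**Lemma 12** *Let $\Omega$ be a finite strongly connected graph, labelled by $\varepsilon$ and by letters of a set of $\mathcal B$, and let $o$ be a vertex. There is a closed walk $\gamma$ at $o$, of length $O(K|\Omega|^2)$, with the following property. Let $\theta$ be a closed walk at $o$ that contains $\gamma$ and has a nonempty label. For every walk $\pi$ from $o$ to a vertex $o'$, the set $\Lambda(\theta,\pi)$ contains the labels of all walks from $o$ to $o'$.*

*Proof* We identify walks with their labels. For each vertex $i$, choose shortest walks $f_i$ from $o$ to $i$ and $f'_i$ from $i$ to $o$. Let $c_1,\dots,c_r$ be the closed walks $f_if'_i$, for the vertices $i$, and $f_iaf'_j$, for the edges $a$ from $i$ to $j$.

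The group $H$ that they generate contains each $f_iaf_j^{-1}$. By telescoping, it contains every closed walk at $o$. Put $\gamma=c_1^K\cdots c_r^K$.

Write $\theta=u\gamma u'$, where $u$ is closed at $o$. For each $j$, the group $H(\theta)$ contains the conjugate of $c_j$ by $uc_1^K\cdots c_{j-1}^K$. By induction on $j$, it contains each $uc_ju^{-1}$. Since $u\in H$, it contains $uHu^{-1}=H$.

Thus $\Lambda(\theta)$ contains every closed walk at $o$. To conclude, use $y'=f'_{o'}$ in the definition of $\Lambda(\theta,\pi)$. □

**Theorem 5** *The algorithm $\mathcal A_\Phi$ incrementally learns the $(K,0)$-revealing $\mathcal B$-grammars from DS, in time polynomial in the size of the data read.*

*If the target $G$ is projective, each assignment $w\mapsto t$ with $R(w,t)\neq\emptyset$ has a basis consisting of one vicinity, of length $O(K^2|t|^2)$. Any sample $\mathcal S\subseteq\Delta(G)$ exhibiting these vicinities satisfies $\Delta(G_{\mathcal S})=\Delta(G)$. After reading such a sample, the algorithm changes its hypothesis at most once.*

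*Proof* Testing an example amounts to testing its vicinities against automata, so the time bound follows from Lemma 11.

Let $(x_n)$ be a sequence in $R(w,t)$. Apply Lemma 9, with arbitrary $z_i\in Q_i$ and with $\gamma_i$ given by Lemma 12. Let $y$ be the resulting string of $R(w,t)$. In each of its factors $\alpha^N\theta^N\pi\beta^N$, treat $\alpha^N$, $\theta^N\pi$ and $\beta^N$ as blocks, omitting empty ones. The first and last blocks may be replaced by $\varepsilon$. The middle one may be replaced by any walk from $o_i$ to $o'_i$. So $\Phi(y)$ contains all labels of $Q_1\cdots Q_\ell$, and hence almost all $x_n$. Lemmas 10 and 2 give learnability.

Suppose now that $G$ is projective and that $R(w,t)$ is nonempty. Then $R(w,t)$ consists of all strings of $t$ in which every argument name is the incoming label of some tree of $G$.

For each iterated type $E^*$ of $t$, its strings over those names are the labels of the closed walks at a vertex of a strongly connected graph of size $O(|E|)$. Such a graph is obtained from Thompson's automaton for $E$ by identifying its initial and final states, deleting the edges of the other names, and trimming.

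Replace $E^*$ by the label of $\gamma^K$, with $\gamma$ given by Lemma 12. If that label is empty, the graph has only $\varepsilon$-edges and there is nothing to generalize. The resulting string $y$ belongs to $R(w,t)$ and has length $O(K^2|t|^2)$. Lemma 12, with $\theta=\gamma$ and $\pi$ empty, gives $R(w,t)\subseteq\Phi(y)$. The remaining assertions follow from Lemma 2 and its proof. □

Theorems 4, 5, 3 and 2 are, in this order, the four parts of Theorem 1.

## 6 Conclusion

The learnability of $K$-star revealing grammars does not depend on iterating single names. It extends to every regular iteration, with arbitrary potentials. It also survives when repeated material is not assumed to be optional, although the number of examples needed can then be doubly exponential. It fails when repeated material may be required to occur twice.

Two questions remain open. Our proof gives no bound on the number or the length of the basis vicinities for general non-projective grammars. We also do not know an upper bound matching Theorem 3.
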